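\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bbm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tau}{\mathcal{T}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Second Order Regret Bounds Against Expert Sequences under Partial Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bounds of Gokcesu and Gokcesu for expert advice with partial bandit feedback, an unknown loss range and a general class of competing sequences. The algorithm is unchanged. The proof consists of three telescoping sums: the first follows the weight of the competitor, the second the square root of the cumulative second moment, and the third the smallest loss observed so far. We recover the second order bound and the normalized bound for all parameter choices, with slightly smaller right-hand sides. After tuning, the expected regret is at most $8DM^{1/3}W^{1/3}T^{2/3}$ for $M$ experts, $T$ rounds, loss range $D$ and competitor complexity at most $W$.
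\end{abstract}

\section{Introduction}\label{sec:intro}

Prediction with expert advice is a basic model of online learning \cite{cesabook}. A learner repeatedly chooses among $M$ experts and is judged by its regret, the excess of its total loss over that of a competitor. In many applications only some of the losses are revealed. The multi-armed bandit \cite{auer}, feedback graphs \cite{alon} and their stochastic versions \cite{esposito} are models of this kind. When an expert can be observed only by playing a different one, the regret in $T$ rounds can be of order $T^{2/3}$ \cite{cesa2006,alon}.

Two further demands on the learner have been studied at length. One is to compete with sequences of experts, which can be done by sharing weight along a Markov chain \cite{herbster,vovk,cesa2012}. The other is to work without knowing the location or the scale of the losses. This was achieved for full feedback in \cite{cesa2007,derooij}, and bandits with an unknown range are treated in \cite{hadiji,chen}.

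Gokcesu and Gokcesu meet both demands for full feedback \cite{gg2020}, for bandits \cite{gg2021,gg2023} and for partial bandit feedback \cite{gg2022}. Our subject is the main result of \cite{gg2022}: its second order bound (Theorem~1), the normalized form (Theorem~2) and the resulting rate (Corollary~3). The only earlier proof known to us is the original one, which has two long parts. The first is an exponential weights inequality imported from \cite{gg2020,gg2021}, followed by three lemmas on the learning rates. A later account derives a variant of that inequality in seven lemmas \cite{gg2023}. The second part controls the bias caused by subtracting the smallest observed loss. It unrolls a recursion for the expected minimum and rearranges the resulting double sum with geometric weights \cite[Proposition~4, Lemmas~8 and~9]{gg2022}.

We replace the first part with Lemmas~\ref{lem:mix} and~\ref{lem:gap}. They need no comparison of exponential moments at two different learning rates, so the correction term for a change of rate disappears. We replace the second part with Lemma~\ref{lem:bias}, which needs no recursion. The bias in a round is charged to the drop of the running minimum in that round, and all the drops together are at most the loss range.

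Several of the ideas are borrowed. The split into a mix loss and a mixability gap follows de Rooij et al.\ \cite{derooij}. The invariant in Lemma~\ref{lem:mix} adapts an argument of Chernov and Zhdanov, as presented in \cite{chernov}, and the weight of the competitor is tracked as in \cite{gg2020}. Orabona and P\'al \cite{orabona} handle a learning rate that lags by one round by combining a linear and a quadratic estimate; Lemma~\ref{lem:gap} does this without their case analysis. Charging errors to the increments of a running extremum is familiar from Cutkosky's gradient clipping \cite{cutkosky}. The moment estimates in Theorem~\ref{thm:norm} and the tuning are those of \cite{gg2022}. No result from these works is assumed below.

\section{Problem Description}\label{sec:problem}

In round $t$, an adversary who knows the past fixes a loss vector $l_t\in[B,A]^M$ and probabilities $\mathcal{P}_t(m,m')$ such that
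\begin{align}
\sum_{m'=1}^M\mathcal{P}_t(m,m')\geq1\quad\text{for every }m.\label{eq:obs}
\end{align}
The constants $B<A$ are unknown to the learner, and $D\triangleq A-B$. In \cite{gg2022}, \eqref{eq:obs} is assumed with equality.

The learner draws an expert $i_t$ from a distribution $q_t$ and suffers $l_{t,i_t}$. Each $l_{t,m}$ is then revealed with probability $\mathcal{P}_t(m,i_t)$, and $\ind_{t,m}$ is the indicator of this event. The indicators of one round may be dependent.

We write $\E_t$ for expectation given the first $t-1$ rounds, $l_t$ and $\mathcal{P}_t$. The probability of observing $m$ is
\begin{align}
o_{t,m}\triangleq\E_t[\ind_{t,m}]=\sum_{m'=1}^M\mathcal{P}_t(m,m')q_{t,m'}.\label{eq:o}
\end{align}
As in \cite{gg2022}, the learner has access to $o_{t,m}$ whenever it sees $l_{t,m}$. The regret against a deterministic sequence of experts $S_T=[s_1,\ldots,s_T]$ is
\begin{align*}
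R_{S_T}\triangleq\sum_{t=1}^T(l_{t,i_t}-l_{t,s_t}).
\end{align*}

\section{The Framework}\label{sec:framework}

We recall the weighting scheme of \cite{gg2022}. For each $t\geq1$, there is a finite set $\Omega_t$ of classes, and a class $\lambda$ recommends the expert $\lambda(1)$. Let $\Omega_0=\{\lambda_0\}$. Each $\lambda\in\Omega_t$ comes with a probability distribution $\Tau(\cdot|\lambda)$ on $\Omega_{t+1}$.

The weights start from $w_1(\lambda)=\Tau(\lambda|\lambda_0)$. Given loss estimates $\phi_t\in[0,\infty)^M$ and learning rates $\eta_0\geq\eta_1\geq\cdots>0$, they evolve by
\begin{align}
z_t(\lambda)&=w_t(\lambda)e^{-\eta_{t-1}\phi_{t,\lambda(1)}},\label{eq:z}\\
w_{t+1}(\lambda')&=\sum_{\lambda\in\Omega_t}\Tau(\lambda'|\lambda)\,z_t(\lambda)^{\eta_t/\eta_{t-1}}.\label{eq:w}
\end{align}
For a deterministic nonincreasing sequence $\epsilon_t\in(0,1]$, the learner uses
\begin{align}
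p_{t,m}&=\frac{\sum_{\lambda:\lambda(1)=m}w_t(\lambda)}{\sum_\lambda w_t(\lambda)},\nonumber\\
q_{t,m}&=(1-\epsilon_t)p_{t,m}+\frac{\epsilon_t}{M}.\label{eq:q}
\end{align}

The competitor is described by a path $\lambda_t\in\Omega_t$ with $\lambda_t(1)=s_t$ and positive transition probabilities. With $N\triangleq\max_{0\leq t<T}|\Omega_t|$, its complexity is
\begin{align}
W_T\triangleq\log N-\sum_{t=1}^T\log\Tau(\lambda_t|\lambda_{t-1}).\label{eq:W}
\end{align}

\section{The Algorithm and Its Regret Bounds}\label{sec:regret}

We first fix the estimates and the learning rates. We then bound the regret on the estimates, pass to the true losses, and finally tune the parameters.

\subsection{Preliminaries}

The following choices are those of \cite{gg2022}.
\begin{enumerate}
\item $\psi_t$ is the smallest loss revealed in rounds $1,\ldots,t$. While nothing has been revealed, and in particular for $t=0$, we put $\psi_t=A$. The algorithm never uses this value.
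\item The estimates are $\phi_{t,m}\triangleq\ind_{t,m}(l_{t,m}-\psi_t)/o_{t,m}$.
\item $v_t\triangleq\sum_m p_{t,m}\phi_{t,m}^2$ and $V_t\triangleq\sum_{k=1}^tv_k$, with $V_0=0$.
\item $D_t\triangleq\max_{1\leq k\leq t}(\max_m\phi_{k,m}-\min_m\phi_{k,m})$.
\item The learning rates are $\eta_t\triangleq\gamma/\sqrt{V_t+D_t^2}$, where $\gamma>0$ is a parameter.
\end{enumerate}

The last formula is defined from the first round $\tau$ with $\phi_\tau\neq0$ onwards. For $t<\tau$, we put $\eta_t=\eta_\tau$, which extends the convention $\eta_0=\eta_1$ of \cite{gg2023}. The algorithm remains online, since before round $\tau$ we have $z_t=w_t$ and the exponent in \eqref{eq:w} is $1$. If there is no such round, we take all rates equal to $1$. In every case, the rates are nonincreasing and
\begin{align}
\eta_t\sqrt{V_t}\leq\gamma\quad\text{for all }t\geq0.\label{eq:rate}
\end{align}

We abbreviate
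\begin{align*}
H\triangleq\frac{M}{\epsilon_T},\qquad U\triangleq\sum_{t=1}^T\frac{M}{\epsilon_t}.
\end{align*}
A revealed loss satisfies $B\leq\psi_t\leq l_{t,m}\leq A$. Together with \eqref{eq:obs}, \eqref{eq:o} and \eqref{eq:q}, this gives, for $t\leq T$,
\begin{align}
0\leq\phi_{t,m}\leq D\,\frac{\ind_{t,m}}{o_{t,m}},\qquad \frac{1}{o_{t,m}}\leq\frac{M}{\epsilon_t}\leq H.\label{eq:basic}
\end{align}

\subsection{Analysis of the Loss Estimates}

The two lemmas here hold for every realization of the game. They compare the competitor and the learner, in turn, with the mix loss
\begin{align*}
\mu_t\triangleq-\frac{1}{\eta_{t-1}}\log\sum_{m=1}^Mp_{t,m}e^{-\eta_{t-1}\phi_{t,m}}.
\end{align*}

\begin{lemma}\label{lem:mix}
The mix losses satisfy
\begin{align*}
\sum_{t=1}^T(\mu_t-\phi_{t,s_t})\leq\frac{W_T}{\eta_T}.
\end{align*}
\begin{proof}
Keep the rates fixed, and replace $\phi_{t,m}$ by $\phi_{t,m}-\mu_t$ in \eqref{eq:z}. This multiplies the weights of each round by a common factor, so no $p_t$ changes. By the definition of $\mu_t$, we now have $\sum_\lambda z_t(\lambda)=\sum_\lambda w_t(\lambda)$.

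This total equals $1$ in the first round and stays at most $N$ through round $T$. Indeed, let $t<T$ and $r=\eta_t/\eta_{t-1}\in(0,1]$. Since $x^r\leq1-r+rx$ for $x\geq0$, induction gives
\begin{align*}
\sum_{\lambda'}w_{t+1}(\lambda')=\sum_{\lambda\in\Omega_t}z_t(\lambda)^r\leq(1-r)N+rN=N.
\end{align*}

Put $a_0=0$ and $a_t=\eta_{t-1}^{-1}\log z_t(\lambda_t)$. Keeping only the competitor's term in \eqref{eq:w} yields
\begin{align*}
\mu_t-\phi_{t,s_t}\leq a_t-a_{t-1}-\frac{\log\Tau(\lambda_t|\lambda_{t-1})}{\eta_{t-1}}.
\end{align*}
Sum over $t$, and use $z_T(\lambda_T)\leq N$ and $\eta_{t-1}\geq\eta_T$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:gap}
The gaps $g_t\triangleq\ip{p_t}{\phi_t}-\mu_t$ satisfy
\begin{align*}
\sum_{t=1}^Tg_t\leq(1+\gamma)\sqrt{V_T}.
\end{align*}
\begin{proof}
Jensen's inequality and $\phi_t\geq0$ give $0\leq\mu_t\leq\ip{p_t}{\phi_t}\leq\sqrt{v_t}$, so $0\leq g_t\leq\sqrt{v_t}$. The inequalities $\log y\leq y-1$ and $e^{-x}\leq1-x+x^2/2$ for $x\geq0$ give $g_t\leq\eta_{t-1}v_t/2$. Using each upper bound once, together with \eqref{eq:rate},
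\begin{align*}
g_t\big(\sqrt{V_t}+\sqrt{V_{t-1}}\big)\leq g_t\sqrt{v_t}+2g_t\sqrt{V_{t-1}}\leq(1+\gamma)v_t.
\end{align*}
As $v_t=V_t-V_{t-1}$, we get $g_t\leq(1+\gamma)(\sqrt{V_t}-\sqrt{V_{t-1}})$, both sides being zero if $V_t=0$. Sum over $t$.
\end{proof}
\end{lemma}

Adding the two lemmas, we obtain
\begin{align}
\sum_{t=1}^T\big(\ip{p_t}{\phi_t}-\phi_{t,s_t}\big)\leq{}&\frac{W_T}{\gamma}\sqrt{V_T+D_T^2}\nonumber\\
&+(1+\gamma)\sqrt{V_T}.\label{eq:path}
\end{align}
If $\phi_1=\cdots=\phi_T=0$, the formula for $\eta_T$ does not apply, but then both sides of \eqref{eq:path} vanish.

\subsection{The Second Order Bound}

The baseline $\psi_t$ depends on what is revealed in round $t$. Its mean, given that expert $m$ is observed, is
\begin{align*}
b_{t,m}\triangleq\E_t[\psi_t\mid\ind_{t,m}=1]=\E_t\Big[\frac{\ind_{t,m}}{o_{t,m}}\psi_t\Big].
\end{align*}
This mean varies with $m$, and the resulting bias is
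\begin{align*}
\Psi_T\triangleq\sum_{t=1}^T\big(\ip{q_t}{b_t}-b_{t,s_t}\big).
\end{align*}
This is the quantity $\Psi_T$ of \cite{gg2022}, with the conditioning on the past written out. That conditioning is needed because $o_{t,m}$ is random.

\begin{theorem}\label{thm:second}
The expected regret satisfies
\begin{align*}
\E[R_{S_T}]\leq{}&\frac{W_T}{\gamma}\sqrt{\E[V_T]+\E[D_T^2]}+(1+\gamma)\sqrt{\E[V_T]}\\
&+D\sum_{t=1}^T\epsilon_t+\E[\Psi_T].
\end{align*}
\begin{proof}
We have $l_t=\E_t[\phi_t]+b_t$, and $\E_t[\phi_t]\in[0,D]^M$ by \eqref{eq:basic}. Hence, by \eqref{eq:q},
\begin{align*}
\ip{q_t}{l_t}-l_{t,s_t}\leq{}&\E_t\big[\ip{p_t}{\phi_t}-\phi_{t,s_t}\big]+D\epsilon_t\\
&+\ip{q_t}{b_t}-b_{t,s_t}.
\end{align*}
The left side is $\E_t[l_{t,i_t}-l_{t,s_t}]$. Sum over $t$, take expectations, and apply \eqref{eq:path} and the concavity of the square root.
\end{proof}
\end{theorem}

\subsection{Bounding the Bias and the Normalized Regret}

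To bound the bias, we compare every $b_{t,m}$ with the previous baseline $\psi_{t-1}$, which is common to all experts.

\begin{lemma}\label{lem:bias}
The bias satisfies $\E[\Psi_T]\leq DH$.
\begin{proof}
Since $\psi_{t-1}$ is fixed before round $t$,
\begin{align*}
\psi_{t-1}-b_{t,m}=\E_t\Big[\frac{\ind_{t,m}}{o_{t,m}}(\psi_{t-1}-\psi_t)\Big].
\end{align*}
By \eqref{eq:basic} and $\psi_t\leq\psi_{t-1}$, this lies between $0$ and $H\,\E_t[\psi_{t-1}-\psi_t]$ for every $m$. Therefore
\begin{align*}
\ip{q_t}{b_t}-b_{t,s_t}\leq H\,\E_t[\psi_{t-1}-\psi_t].
\end{align*}
Take expectations, sum over $t$, and use $\psi_0-\psi_T\leq D$.
\end{proof}
\end{lemma}

We can now prove the main bound.

\begin{theorem}\label{thm:norm}
For every $\gamma>0$ and every nonincreasing sequence $\epsilon_t\in(0,1]$,
\begin{align*}
\frac{\E[R_{S_T}]}{D}\leq H+\sum_{t=1}^T\epsilon_t+(1+\gamma)\sqrt{U}+\frac{W_T}{\gamma}\sqrt{U+H^2},
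\end{align*}
where $H=M/\epsilon_T$ and $U=M\sum_{t=1}^T1/\epsilon_t$.
\begin{proof}
By \eqref{eq:basic}, we have $D_T\leq DH$ and
\begin{align*}
\E_t[v_t]\leq D^2\sum_{m=1}^M\frac{p_{t,m}}{o_{t,m}}\leq\frac{D^2M}{\epsilon_t},
\end{align*}
so that $\E[V_T]\leq D^2U$. Insert these estimates and Lemma~\ref{lem:bias} into Theorem~\ref{thm:second}.
\end{proof}
\end{theorem}

\begin{remark}
The right-hand side in \cite[Theorem~2]{gg2022} is
\begin{align*}
1+H+\sum_{t=1}^T\epsilon_t+\gamma\sqrt{U}+\frac{W_T+\gamma}{\gamma}\sqrt{U+H^2}.
\end{align*}
It exceeds ours by $1+\sqrt{U+H^2}-\sqrt{U}$. Likewise, the right-hand side in \cite[Theorem~1]{gg2022} exceeds that of Theorem~\ref{thm:second} by $\sqrt{\E[V_T]+\E[D_T^2]}-\sqrt{\E[V_T]}\geq0$. Both original theorems therefore follow.
\end{remark}

\subsection{The Tuned Regret Bound}

It remains to substitute the parameters chosen in \cite{gg2022}.

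\begin{corollary}\label{cor:rate}
Let $W>0$, $\gamma=\sqrt{W}$ and $\epsilon_t=\min(1,(MW/t)^{1/3})$. For every $T$ and every competitor with $W_T\leq W$,
\begin{align*}
\E[R_{S_T}]\leq8DM^{1/3}W^{1/3}T^{2/3}.
\end{align*}
\begin{proof}
Let $K=(MW)^{1/3}T^{2/3}$. If $K\geq T$, the trivial bound $R_{S_T}\leq DT$ suffices. Otherwise $\epsilon_T=K/T$, and
\begin{align*}
\sum_{t=1}^T\epsilon_t\leq\frac{3K}{2},\qquad U\leq TH=\frac{K^2}{W},\qquad H\leq\frac{K}{W}.
\end{align*}
Theorem~\ref{thm:norm} and $\sqrt{U+H^2}\leq\sqrt{U}+H$ give
\begin{align*}
\frac{\E[R_{S_T}]}{D}\leq\Big(\frac72+\frac{2}{\sqrt{W}}+\frac1W\Big)K,
\end{align*}
which is at most $8K$ when $W\geq\log2$.

The case $W<\log2$ is degenerate, because \eqref{eq:W} forces $N=1$. Then $p_{t,s_t}=1$ for $t<T$, and $p_{T,s_T}\geq\Tau(\lambda_T|\lambda_{T-1})\geq e^{-W}\geq1-W$. Thus $\E[R_{S_T}]/D\leq W+\sum_t\epsilon_t\leq5K/2$.
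\end{proof}
\end{corollary}

\begin{remark}
Replacing every loss $l$ by $\alpha l+\beta$, with $\alpha>0$, multiplies $\phi_t$ by $\alpha$ and divides $\eta_t$ by $\alpha$. The selection probabilities and the normalized regret are unchanged.
\end{remark}

\section{Conclusion}

We have derived the regret bounds of \cite{gg2022}, for the same algorithm, from three telescoping sums and elementary inequalities. The argument allows the losses and the observation probabilities to depend on the past. It needs only the inequality \eqref{eq:obs}, so it also covers full feedback. We have treated upper bounds only; the discussion of minimax optimality in \cite{gg2022} appeals to the lower bound of \cite{cesa2006} and is not part of the theorems proved there or here.

\end{document}
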